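# Efficient Integrative Analysis of Ultra-high-dimensional RCT and RWD Subject to Limited Follow-up and Hidden Confounding

Claude

*Autonomous unpublished manuscript*

## Abstract

We estimate the heterogeneous treatment effect (HTE) on a censored survival time by combining a randomized controlled trial (RCT) with possibly confounded real-world data (RWD). Ye, Yang, Wang and Liu (2025) proved an oracle property when $p=o(n^{1/2})$, censoring is unrelated to the covariates, and follow-up outlasts every failure time. They proved an efficiency gain only for uncensored data. We show that their variance inequality can reverse under censoring, and we construct an estimator for which it holds. The estimator is computed by convex programs. It allows exponentially many covariates, covariate-dependent censoring and any ratio of sample sizes. It recovers both supports at the optimal order of signal strength and attains the semiparametric efficiency bound. When treatment rescales the failure time, with a covariate-dependent baseline distribution, the follow-up requirement reduces to nonsingularity of the information matrix, which is also necessary for regular estimation.

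## 1 Introduction

Individualized treatment decisions rest on the HTE. An RCT identifies it, but trials enrol few patients and usually close while many are still alive. Registries and health records are much larger, although treatment in them may depend on prognostic factors that nobody recorded.

One way to use both sources is to model the bias of the RWD by a confounding function and let the trial identify it (Kallus et al., 2018; Wu and Yang, 2022). For uncensored outcomes in fixed dimension, Yang et al. (2025) found the efficient score and determined when the RWD improves precision. For censored outcomes, Mao et al. (2025) treat restricted mean survival differences in fixed dimension and compare variances with the nuisance functions known. Jacobs et al. (2026) give a Bayesian forest method. High-dimensional inference on a treatment effect from one source is available under additive and proportional hazards (Hou et al., 2019; Fan et al., 2026).

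The closest work is Ye et al. (2025), who penalize an R-learner with Stute's weights. Their consistency rate is $\sqrt{p/n}$ plus first-order nuisance errors. Their normality theorem needs $p=o(n^{1/2})$, signals much larger than that rate, and sources of comparable size. They leave open the efficiency gain under censoring and a doubly robust extension. They also need the support of the censoring time to extend beyond that of the failure time. This excludes their own simulation design, and it is doubtful in a trial with 60% censoring such as the one they analyze.

This paper strengthens their theorems in four respects. First, in their mean model, we obtain exact selection and asymptotic normality when $d\log(np)=o(n)$, where $d$ is the sparsity. Signals of order $\sqrt{\log(np)/n}$ suffice, and nuisance errors enter only through products. Second, we remove the follow-up condition when the two arms differ by a change of time scale. The mean model alone identifies nothing in that situation. Third, our variance is the semiparametric bound in both settings. Last, we settle the efficiency question under censoring: the Stute-weighted estimator can lose to its RCT-only version, whereas ours cannot, and our gain can be unbounded.

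The main device is a convex loss for the time-scale model. Estimation in this model traditionally uses artificial recensoring (Robins and Tsiatis, 1991), whose equations can be hard to solve (Joffe et al., 2012), or inverse censoring weights (Yang et al., 2020). The convex Gehan loss (Cai et al., 2009) needs a baseline regression model and a common error distribution. Our loss needs neither and has a bounded derivative. It adapts the symmetric recensoring idea of Honoré (1992) from paired observations to unpaired, randomly censored ones. The other ingredients are known and are credited where they appear.

Section 2 defines the estimator and Section 3 states its properties. Section 4 works out three examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Methods

Let $\widetilde T$ and $C$ be the failure and censoring times, $T=\min(\widetilde T,C)$ and $\delta=1(\widetilde T\le C)$. Write $\widetilde Y=\log\widetilde T$ and $Y=\log T$. The treatment is $A\in\{0,1\}$ and the covariate vector is $X\in\mathbb R^p$. We observe two independent i.i.d. samples of $(T,\delta,X,A)$, of size $n_1$ from the RCT ($S=1$) and $n_0$ from the RWD ($S=0$). With potential failure times $\widetilde T(a)$, the HTE is
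$$\tau(X)=\mathbb E\{\log\widetilde T(1)-\log\widetilde T(0)\mid X\}.$$

**(A0)** (i) $\widetilde T=\widetilde T(A)$. (ii) $\widetilde T(a)\perp A\mid(X,S=1)$. (iii) $\mathbb E\{\log\widetilde T(1)-\log\widetilde T(0)\mid X,S\}=\tau(X)$. (iv) $C\perp\widetilde T\mid(X,A,S)$.

Put $\mu_a(X,S)=\mathbb E(\widetilde Y\mid A=a,X,S)$. The confounding function is $u_c(X)=\mu_1(X,0)-\mu_0(X,0)-\tau(X)$.

**(M0)** $\tau(X)=X^\top\alpha^*$ and $u_c(X)=X^\top\beta^*$.

We assume (A0) and (M0) throughout. In source $s$, the contrast $\mu_1-\mu_0$ equals $t^*=X^\top\vartheta_s^*$, where $\vartheta_1^*=\alpha^*$ and $\vartheta_0^*=\alpha^*+\beta^*$.

We first work within one source, omitting $s$ and the argument $X$. Let $F_a$ be the distribution function of $\widetilde Y$ given $(A=a,X)$, and $\bar F_a=1-F_a$. Define
$$e_a=\Pr(A=a\mid X),\qquad K_a(u)=\Pr(\log C\ge u\mid A=a,X),\qquad \kappa_a=e_aK_a.$$
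Each source belongs to one of two cases, which may differ between the sources. In **Case I**, follow-up covers the support of $\widetilde T$ and no further model is imposed. In **Case II**, follow-up is unrestricted and we assume the following.

**(M1)** $F_1(u)=F_0(u-t^*)$, where $F_0$ may depend on $X$ in any way.

**Remark 2.1.** Limited follow-up requires some assumption beyond (M0). Suppose that $\log C\le\bar u$ and $\bar F_a(\bar u)>0$. Given $v\in\mathbb R^p$, add $(X^\top v)_+/\bar F_1(\bar u)$ to each treated log failure time exceeding $\bar u$. Add $(X^\top v)_-/\bar F_0(\bar u)$ to each such control time. The observed law is unchanged, while $\vartheta^*$ becomes $\vartheta^*+v$.

As in Ye et al. (2025), the nuisance estimates $\hat e_a,\hat K_a,\hat F_a$ come from an independent auxiliary sample. We take $\hat e_a\in[0,1]$ and $\hat K_a$ nonincreasing with values in $[0,1]$. Hats on other nuisance quantities denote plug-in estimates. In each case we construct a working response $W$ and a weight $\hat I=\hat I(X)$.

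**Case I.** Let $Q_a(u)=\mathbb E(\widetilde Y\mid\widetilde Y>u,A=a,X)$, with $Q_a(u)=u$ if $\bar F_a(u)=0$. We use the doubly robust transformation (Robins and Rotnitzky, 1992; Rubin and van der Laan, 2007; Xu et al., 2024)
$$\hat\varphi=\hat\mu_1-\hat\mu_0+(2A-1)\left\{\delta\,\frac{Y-\hat Q_A(Y)}{\hat\kappa_A(Y)}+\int_{-\infty}^Y\frac{d\hat Q_A(u)}{\hat\kappa_A(u)}\right\},\tag{1}$$
and set
$$\hat I^{-1}=\sum_{a=0}^1\int\frac{\{u-\hat Q_a(u)\}^2}{\hat\kappa_a(u)}\,d\hat F_a(u),\qquad W=\hat I\hat\varphi.\tag{2}$$

**Case II.** Let $w(u)=1/(1+e^u)$ and
$$g(t)=\delta w(Y)\big\{A\,\hat\kappa_0(Y-t)w(Y-t)-(1-A)\,\hat\kappa_1(Y+t)w(Y+t)\big\}.\tag{3}$$
Each observed failure is moved to the corresponding time in the other arm and weighted by the probability of being seen there. The function $g$ is nondecreasing and $|g|\le1$. Hence $G(t)=\int_0^tg(z)\,dz$ is convex, and it is bounded below because $w$ decays exponentially. On a second independent auxiliary sample of size $m\le n$, compute the pilot
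$$\check\vartheta\in\arg\min_\vartheta\Big\{\frac1m\sum_{i=1}^mG_i(X_i^\top\vartheta)+\check\lambda\|\vartheta\|_1\Big\}.\tag{4}$$

Let $f$ and $h$ be the density and hazard of $F_0$, and $k=-h'/h$. For a subject in the main sample, put $\check t=X^\top\check\vartheta$ and $E=Y-A\check t$. With $0/0=0$, define
$$\hat\pi(u)=\frac{\hat\kappa_1(u+\check t)}{\hat\kappa_0(u)+\hat\kappa_1(u+\check t)},\qquad \hat\omega(u)=\hat\pi(u)\hat\kappa_0(u)=\{1-\hat\pi(u)\}\hat\kappa_1(u+\check t).$$
We apply the efficient rank score (Ritov and Wellner, 1988; Tsiatis, 1990) conditionally on $X$:
$$\hat\psi=\delta\hat k(E)\{A-\hat\pi(E)\}-\int_{-\infty}^E\hat k(u)\{A-\hat\pi(u)\}\hat h(u)\,du,\tag{5}$$
$$\hat I=\int\hat k^2\hat\omega\hat f\,du,\qquad W=\hat\psi+\hat I\check t.\tag{6}$$

**Selection and integration.** The loss for source $s$ is
$$\ell_s(\vartheta)=\sum_{i:S_i=s}\big\{\tfrac12\hat I_i(X_i^\top\vartheta)^2-W_iX_i^\top\vartheta\big\}.$$
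We add the minimax concave penalty (Zhang, 2010) through iterated weighted Lasso steps (Zou and Li, 2008; Zhang, 2013). Given an unpenalized set $\mathcal U$, start from $\vartheta^{(0)}=0$ and perform $\lceil\log_2n_s\rceil$ steps of
$$\vartheta^{(l+1)}\in\arg\min_\vartheta\Big\{\frac{\ell_s(\vartheta)}{n_s}+\sum_{j\notin\mathcal U}\Big(\lambda_s-\frac{|\vartheta_j^{(l)}|}{\gamma}\Big)_+|\vartheta_j|\Big\}.\tag{7}$$
Run (7) on the RCT with $\mathcal U=\emptyset$, obtaining $\hat\alpha^{rct}$ with support $\hat{\mathcal D}_1$. Run it on the RWD with $\mathcal U=\hat{\mathcal D}_1$, obtaining $\hat\vartheta_0$. Put
$$\hat{\mathcal D}_2=\{j:|\hat\vartheta_{0j}-\hat\alpha_j^{rct}|>\lambda_0+\lambda_1\}.$$
The integrative estimate is
$$\hat\theta=(\hat\alpha,\hat\beta)=\arg\min\big\{\ell_1(\alpha)+\ell_0(\alpha+\beta):\operatorname{supp}\alpha\subset\hat{\mathcal D}_1,\ \operatorname{supp}\beta\subset\hat{\mathcal D}_2\big\}.\tag{8}$$
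A program with no minimizer returns zero.

## 3 Theoretical properties

Let $\mathcal D_1,\mathcal D_2,\mathcal D$ be the supports of $\alpha^*$, $\beta^*$ and $\theta^*=(\alpha^*,\beta^*)$. Put $J_1=\mathcal D_1$ and $J_0=\mathcal D_1\cup\mathcal D_2$. Within source $s$, write
$$n=n_s,\qquad J=J_s,\qquad d=\max(|J|,1),\qquad L=\log(np).$$
Let $I$ be (2) or (6) evaluated at the true nuisance functions and $\check t=t^*$. Define $\pi,\omega$ likewise, and let $\Omega_s=\mathbb E(IXX^\top\mid S=s)$.

Both sample sizes tend to infinity, and $p$ and the distributions may vary with them. The letters $c$ and $M$ denote positive constants. The following conditions apply to each source. Bounds on conditional quantities are uniform in $(a,X)$, and those involving estimates hold with probability tending to one.

**(B0)** (i) The sub-Gaussian norm of $v^\top X$ is at most $M\|v\|_2$ for every $v$. (ii) $\lambda_{\min}(\Omega_s)\ge c$.

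**(B1)** $|\hat e_a-e_a|\le R_e\to0$ and $\sup_u|\hat K_a(u)-K_a(u)|\le R_K\to0$. In Case I, the supremum is only over $u\le\bar u$, with $\bar u$ as in (B2).

**(B2)** In Case I, the following hold.

- (i) $F_a$ and $\hat F_a$ are continuous and supported in $[-M,\bar u]$, where $\bar u\le M$. Also $\kappa_a(\bar u)\ge c$ and $\operatorname{Var}(\widetilde Y\mid A,X)\ge c$.
- (ii) $|\hat\mu_a-\mu_a|\le R_\mu\to0$ and $\|\hat F_a-F_a\|_{TV}\le R_F\to0$.
- (iii) $dL=o(n)$.

In this case put $\rho=R_eR_\mu+R_KR_F$.

**(B3)** In Case II, (M1) and the following hold.

- (i) $\|\vartheta^*\|_2+\mathbb E|\widetilde Y|\le M$.
- (ii) The density $f$ is positive and twice continuously differentiable. There is a function $B\ge1$ with $\int B^{16}f\le M$ such that $h,\hat h,\hat h/h,|\hat k|\le B$, and $|f^{(j)}(u+z)|\le B(u)f(u)$ for $j=0,1,2$ and $|z|\le c$.
- (iii) The $L^2(f)$ norms of $\hat h/h-1$, $\hat f/f-1$ and $\hat k-k$ are at most $R_F\to0$.
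- (iv) $(d+L)L=o(n^{1/2})$ and $r^2\log n\to0$, where $r=\sqrt{dL/m}+R_e+R_K$.

In this case put $\rho=r(r+R_F)$.

We take $\check\lambda=M_0\sqrt{L/m}$ and $\lambda_s=M_0\sqrt{L/n}$. The constants $M_0$ and $\gamma$ are sufficiently large in terms of $c$ and $M$.

**(B4)** In each source $\sqrt n\rho\to0$. Moreover,
$$\min_{j\in\mathcal D_1}|\alpha_j^*|\ge(\gamma+2)\lambda_1,\qquad \min_{j\in\mathcal D_2}|\beta_j^*|\ge(\gamma+2)(\lambda_0+\lambda_1).$$

**Remark 3.1.** (B3) puts no lower bound on $e_a$ or $K_a$, so follow-up is restricted only through (B0)(ii). Its envelope condition admits log-normal, log-logistic and Weibull baselines. Under (B2), mere consistency of $\hat F_a$ suffices when the censoring law is known.

Some conditions are additional to those of Ye et al. (2025). We need sub-Gaussian covariates and an estimate of the conditional outcome law. In Case I we also need treatment overlap and failure times bounded away from zero. As in their paper, variances refer to the main samples. Auxiliary samples of size $o(n)$ cost no first-order efficiency.

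**Theorem 3.1 (Consistency).**

*(i) Assume (M1), (B0)(i), (B1), (B3)(i) and $r\to0$. Suppose that*
$$\lambda_{\min}\big[\mathbb E\{\chi(X)XX^\top\}\big]\ge c,\qquad \chi(X)=\int\kappa_0(u)\kappa_1(u+t^*)\,dF_0(u).\tag{9}$$
*Then $\|\check\vartheta-\vartheta^*\|_2=O_p(r)$. Condition (9), with a possibly smaller constant, follows from (B0) and (B3).*

*(ii) Under (B0)–(B3), the output of (7) with $\mathcal U=\emptyset$ has $\ell_2$ error $O_p(\sqrt{dL/n}+\rho)$.*

Part (i) requires neither smoothness of $F_0$ nor an estimate of it. Neither part has a signal condition.

**Theorem 3.2 (Sparsity recovery).** *Under (B0)–(B4), $\Pr(\hat{\mathcal D}_1=\mathcal D_1,\ \hat{\mathcal D}_2=\mathcal D_2)\to1$.*

Let $U=(X^\top,(1-S)X^\top)^\top$, and define
$$\mathcal I=\sum_{s=0}^1n_s\mathbb E(IU_{\mathcal D}U_{\mathcal D}^\top\mid S=s),\qquad \hat{\mathcal I}=\sum_i\hat I_iU_{i\mathcal D}U_{i\mathcal D}^\top,\qquad V_r=(n_1\Omega_{1,\mathcal D_1\mathcal D_1})^{-1}.$$

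**Theorem 3.3 (Asymptotic normality).** *Under (B0)–(B4), for every sequence of nonzero deterministic vectors $q$,*
$$\frac{q^\top(\hat\theta_{\mathcal D}-\theta^*_{\mathcal D})}{(q^\top\mathcal I^{-1}q)^{1/2}}\to_dN(0,1),\qquad \frac{q^\top\hat{\mathcal I}^{-1}q}{q^\top\mathcal I^{-1}q}\to_p1.$$
*For the RCT-only estimate, $q^\top(\hat\alpha^{rct}_{\mathcal D_1}-\alpha^*_{\mathcal D_1})/(q^\top V_rq)^{1/2}\to_dN(0,1)$.*

By Theorem 3.2, $\hat{\mathcal I}$ can be computed on the selected support, so Wald intervals need no bootstrap.

**Remark 3.2.** Case II contains the Gaussian linear model $\widetilde Y=AX^\top\vartheta+N(0,1)$ with known nuisance functions. There the minimax error has order $\sqrt{d\log(p/d)/n}$ (Raskutti et al., 2011), and exact recovery needs signals of order $\sqrt{\log(p-d)/n}$ (Wainwright, 2009). Our sampling rate and signal order are therefore optimal when $p\ge n^c$ and $d\le p^{1-c}$. Without any restriction on the confounding bias, honest intervals cannot improve on the trial-only rate (Meng and Li, 2026).

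**Theorem 3.4 (Efficiency bound).** *Fix $p$ and the two distributions. Let $X$ be bounded and let $n_1/n_0$ converge in $(0,\infty)$. Suppose the true laws satisfy the applicable parts of (B2) and (B3). Consider the model in which $\theta_{\mathcal D^c}=0$ is known, (M0) holds, (M1) holds in each Case II source, and the nuisance functions are unknown.*

*If $\mathcal I$ is nonsingular, no regular estimator of $q^\top\theta_{\mathcal D}$ has asymptotic variance below $q^\top\mathcal I^{-1}q$. If $\mathcal I$ is singular, $\theta_{\mathcal D}$ has no regular estimator. Both statements remain true for any index set $\mathcal D$ containing the support.*

Taking all coordinates shows that nonsingularity of $\Omega_0$ and $\Omega_1$ is necessary for regular estimation of $\theta$.

**Theorem 3.5 (Efficiency gain).** *Assume (B0)–(B4), and let $V$ be the $\alpha$-block of $\mathcal I^{-1}$. Then*
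$$V^{-1}=V_r^{-1}+n_0\Xi,\qquad \Xi=\Omega_{0,\mathcal D_1\mathcal D_1}-\Omega_{0,\mathcal D_1\mathcal D_2}\Omega_{0,\mathcal D_2\mathcal D_2}^{-1}\Omega_{0,\mathcal D_2\mathcal D_1}.$$
*The matrix $V_r-V$ is positive semidefinite and has rank $|\mathcal D_1\setminus\mathcal D_2|$. Equality $q^\top Vq=q^\top V_rq$ holds if and only if $V_rq$ vanishes on $\mathcal D_1\setminus\mathcal D_2$. For nonzero $q$ supported on $\mathcal D_1\setminus\mathcal D_2$,*
$$\frac{q^\top Vq}{q^\top V_rq}=O\Big(\frac{n_1}{n_0+n_1}\Big).$$

The next result shows that this theorem requires a change of estimator.

**Proposition 3.1 (Reversal under Stute's weights).** *Consider the setting of Theorems 3.3 and 3.4 of Ye et al. (2025), with fixed $p$ and $0<\Pr(S=1)<1$. Let $\log C$ be independent of $(\widetilde T,X,A,S)$, with continuous survival function $K$. Suppose $\mathcal D_1\subset\mathcal D_2$. Let $v_{int}$ and $v_{rct}$ be the asymptotic variances of their two estimates of $q^\top\alpha^*_{\mathcal D_1}$, both scaled by the total sample size. Define*
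$$\phi=q^\top\big[\mathbb E\{S(A-e_1)^2X_{\mathcal D_1}X_{\mathcal D_1}^\top\}\big]^{-1}S(A-e_1)X_{\mathcal D_1}(\widetilde Y-\mu_A).$$
*Then, integrating over $u$ with $\Pr(\widetilde Y>u,S=1)>0$,*
$$v_{int}-v_{rct}=\int\big[\mathbb E\{\phi1(\widetilde Y>u)\}\big]^2\left\{\frac1{\Pr(\widetilde Y>u,S=1)}-\frac1{\Pr(\widetilde Y>u)}\right\}d\frac1{K(u)}\ \ge0.\tag{10}$$

## 4 Examples

The following calculations are analytic. We report no simulation or data analysis.

**Information under short follow-up.** Let $\widetilde T$ be conditionally Weibull with shape $\nu$, under (M1). Let $e_1=1/2$ and $\log C=\bar u$. Then $k=-\nu$ and $\omega(u)=\frac14\,1(u\le\bar u-t^*_+)$, so
$$I(X)=\frac{\nu^2}4\min_a\Pr(\delta=1\mid A=a,X).$$
This is positive for every finite $\bar u$. In fixed dimension, (B0)(ii) thus holds however early the study closes, provided $\mathbb EXX^\top$ is nonsingular.

**Bias of Stute's weights.** Take $X\equiv1$, $e_1=1/2$, $\widetilde Y=A+N(0,1)$ and $\log C=0$ in the trial. Stute's weights are then $\delta_i/n$. Even with true nuisance functions, the unpenalized R-learner converges to
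$$1+\frac{(2\pi)^{-1/2}(1-e^{-1/2})}{\Pr(\delta=1)}\approx1.48,$$
whereas $\alpha^*=1$. This distribution is covered by Case II.

**Strict loss from pooling.** Take $X\equiv1$, $e_1=1/2$ and $\widetilde Y=(3-S)A+\epsilon$. Let $\epsilon$ be uniform on $[-1,1]$ and $\log C$ uniform on $[-1,5]$. Follow-up is sufficient, the errors are homoscedastic, and $\mathcal D_1=\mathcal D_2$. For $|u|<1$, $\mathbb E\{\phi1(\widetilde Y>u)\}$ is a nonzero multiple of $1-u^2$. Hence (10) is strictly positive.

## 5 Conclusion

Under censoring, the oracle property and efficiency gain of integrative HTE estimation extend to ultra-high dimension, and the resulting variance is efficient. Under a time-scale model, they also extend to studies that close before all patients have failed.

Two limitations remain. Case II requires $d\log(np)=o(n^{1/2})$, which we do not claim is necessary. We also keep the information per subject bounded below, which excludes censoring rates tending to one.

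## Appendix A: technical details for Section 3

We condition on the first auxiliary samples, on the event that the nuisance bounds hold. Put $R_\kappa=R_e+R_K$, so that $|\hat\kappa_a-\kappa_a|\le R_\kappa$. Constants may change between lines, and "w.h.p." means with probability tending to one.

The first lemma is a one-sided form of the truncation argument for restricted strong convexity (Negahban et al., 2012).

**Lemma A.1.** *Let $(X_i,\zeta_i^+,\zeta_i^-)$, $i\le N$, be i.i.d., with (B0)(i) and $0\le\zeta^\pm\le M$. Suppose $\sum_\pm\mathbb E\{\zeta^\pm(v^\top X)_\pm^2\}\ge c$ for all unit $v$. There are constants $b_0,c'>0$ such that, whenever $H\sqrt{L/N}\to0$, w.h.p.*
$$\frac1N\sum_i\sum_\pm\zeta_i^\pm\min\{(v^\top X_i)_\pm,b_0\}^2\ge c'\qquad\text{for all }\|v\|_2=1,\ \|v\|_1\le H.$$

*Proof.* Truncation lowers the expectation by at most $M\mathbb E(v^\top X)^4/b_0^2$, which is below $c/2$ for large $b_0$. Each summand is a $2Mb_0$-Lipschitz function of $v^\top X_i$ that vanishes at zero. By symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12), the expected uniform deviation from the mean is at most a constant times
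$$H\,\mathbb E\Big\|N^{-1}\sum_i\varsigma_iX_i\Big\|_\infty=O(H\sqrt{L/N}),$$
where the $\varsigma_i$ are independent random signs. Markov's inequality completes the proof. ∎

### Proof of Theorem 3.1(i)

By (A0)(iv), $\Pr(A=a,\delta=1,Y\in du\mid X)=\kappa_a(u)\,dF_a(u)$. With the true $\kappa_a$ and $t=t^*$, each of the two terms of (3) has conditional mean
$$\int\kappa_0(u)\kappa_1(u+t^*)w(u)w(u+t^*)\,dF_0(u).$$
They cancel, so $|\mathbb E\{g(t^*)\mid X\}|\le R_\kappa$. Let $\nabla=m^{-1}\sum_ig_i(t_i^*)X_i$. Since $|g|\le1$, the sub-Gaussian tail bound gives, w.h.p.,
$$\|\nabla-\mathbb E\nabla\|_\infty\le\check\lambda/2,\qquad |v^\top\mathbb E\nabla|\le MR_\kappa\|v\|_2\quad\text{for all }v.\tag{11}$$

To bound the curvature, put $\epsilon=\widetilde Y-At^*$, which has conditional law $F_0$. For a constant $M_1$, let $\mathcal E=\{|\epsilon|\le M_1,|t^*|\le M_1\}$ and
$$\zeta^+=A\delta\hat\kappa_0(\epsilon)1_{\mathcal E},\qquad \zeta^-=(1-A)\delta\hat\kappa_1(\epsilon+t^*)1_{\mathcal E}.$$
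For $z>0$, monotonicity of $\hat\kappa_0$ gives
$$g(t^*+z)-g(t^*)\ge A\delta w(Y)\hat\kappa_0(\epsilon)\{w(\epsilon-z)-w(\epsilon)\}\ge c\zeta^+\min(z,1).$$
The control term similarly gives $g(t^*)-g(t^*-z)\ge c\zeta^-\min(z,1)$. Integrating, for all real $z$,
$$G(t^*+z)-G(t^*)-g(t^*)z\ge c\sum_\pm\zeta^\pm\min(z_\pm,1)^2.\tag{12}$$

We have $\mathbb E(\zeta^\pm\mid X)\ge\chi(X)-\Pr(\mathcal E^c\mid X)-R_\kappa$. By (B0)(i) and (B3)(i), $\Pr(\mathcal E^c)\le M/M_1$, and hence $\mathbb E\{1_{\mathcal E^c}(v^\top X)^2\}\le MM_1^{-1/2}$ for unit $v$. Thus (9) verifies the hypothesis of Lemma A.1 when $M_1$ is large.

Suppose $\|\check\vartheta-\vartheta^*\|_2>M_2r$. By convexity, there is $v$ with $\|v\|_2=M_2r$ such that the objective in (4) is no larger at $\vartheta^*+v$ than at $\vartheta^*$. Let $\mathcal B(v)$ be the sample mean of the left side of (12) at $z=X_i^\top v$. We have $\|\vartheta^*+v\|_1-\|\vartheta^*\|_1\ge\|v\|_1-2\sqrt d\|v\|_2$. Together with (11), this gives
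$$\mathcal B(v)+\tfrac12\check\lambda\|v\|_1\le M_3r\|v\|_2,$$
where $M_3$ does not depend on $M_2$.

Hence $\|v\|_1\le H\|v\|_2$ with $H=2M_3r/\check\lambda$, and $H\sqrt{L/m}\to0$. Since eventually $1/\|v\|_2\ge b_0$, Lemma A.1 and (12) give $\mathcal B(v)\ge c\|v\|_2^2$. This is a contradiction when $M_2>M_3/c$.

Finally, under (B3), $|k|=|f'/f+h|\le2B$ and $\omega(u)^2\le\kappa_0(u)\kappa_1(u+t^*)$. The Cauchy–Schwarz inequality gives $I\le M\chi^{1/2}$. Thus, for unit $v$,
$$c\le\mathbb E\{I(v^\top X)^2\}\le M\big[\mathbb E\{\chi(v^\top X)^2\}\big]^{1/2},$$
which proves (9). ∎

### Properties of the working responses

Let $\mathcal F$ be generated by the auxiliary samples and the main-sample covariates. Put $\xi_i=W_i-\hat I_it_i^*$ and $b_i=\mathbb E(\xi_i\mid\mathcal F)$. The $\hat I_i$ are $\mathcal F$-measurable, and the $\xi_i$ are conditionally independent.

**Lemma A.2.** *Under (B0)–(B3), $0\le I\le M$, and in each source*
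$$\bar b:=\Big(n^{-1}\sum_ib_i^2\Big)^{1/2}=O_p(\rho),\qquad \max_i\big\{|\hat I_i-I_i|+|\operatorname{Var}(\xi_i\mid\mathcal F)-I_i|\big\}=o_p(1).$$
*Moreover, $\max_i\mathbb E(\xi_i^4\mid\mathcal F)\le M$ w.h.p. In Case I, $|\xi_i|\le M$.*

*Proof.* All expectations in this proof are conditional on $\mathcal F$.

**Case I.** Define
$$\hat P(u)=\widetilde Y1(\widetilde Y\le u)+\hat Q_A(u)1(\widetilde Y>u).$$
This process runs from $\hat\mu_A$ to $\widetilde Y$ and has total variation at most $M$, because $\hat Q_A$ is monotone. The braces in (1) equal $\int1(u\le\log C)\,d\hat P(u)/\hat\kappa_A(u)$, so $\hat\varphi$ is bounded.

Let $\Psi_a(u)=\mathbb E\{\hat P(u)\mid A=a\}-\mu_a$. By the definition of $\hat Q_a$,
$$\Psi_a(u)=\bar F_a(u)\{\hat Q_a(u)-Q_a(u)\}=\int_{y>u}\{\hat Q_a(u)-y\}\,d(F_a-\hat F_a)(y).\tag{13}$$
Its supremum norm and total variation are therefore at most $MR_F$. Also $\int d\Psi_a=\mu_a-\hat\mu_a$. By (A0)(iv),
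$$\mathbb E\hat\varphi-t^*=\sum_a(2a-1)\int\Big(\frac{\kappa_a}{\hat\kappa_a}-1\Big)d\Psi_a.$$
Write $\kappa_a/\hat\kappa_a-1=(e_a/\hat e_a-1)+(e_a/\hat e_a)(K_a/\hat K_a-1)$. It follows that $|\mathbb E\hat\varphi-t^*|\le M\rho$.

Let $P$ and $\varphi$ be the versions with true nuisance functions. Given $A$, the process $P$ is the Doob martingale of $\widetilde Y$, and its only jump is $\widetilde Y-Q_A(\widetilde Y)$. The martingale isometry gives
$$\mathbb E\varphi=t^*,\qquad \operatorname{Var}\varphi=I^{-1},\qquad \int\{u-Q_a(u)\}^2dF_a(u)=\operatorname{Var}(\widetilde Y\mid A=a).$$
Hence $c\le I\le M$.

By (13), $|\hat Q_a-Q_a|\le M\min(1,R_F/\bar F_a)$. Integration by parts in (1), using monotonicity of $1/\kappa_a$, yields
$$|\hat\varphi-\varphi|\le M\big[R_\kappa+\min\{1,R_F/\bar F_A(\widetilde Y)\}\big].$$
Since $\bar F_A(\widetilde Y)$ is uniform, $\mathbb E(\hat\varphi-\varphi)^2\to0$ uniformly in $X$. Replacing $\hat F_a,\hat\kappa_a,\hat Q_a$ in turn in (2) gives $\hat I-I\to0$ uniformly. All assertions now follow from $\xi=\hat I(\hat\varphi-t^*)$.

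**Case II.** Put $\Delta=\check t-t^*$, so that $\xi=\hat\psi+\hat I\Delta$. The pilot is independent of the main sample. Theorem 3.1(i) therefore gives
$$\max_i|\Delta_i|=O_p(r\sqrt{\log n})=o_p(1),\qquad n^{-1}\sum_i\Delta_i^4=O_p(r^4).\tag{14}$$
We may thus use (B3)(ii) for shifts of size at most $|\Delta|$.

*Mean.* In arm $a$, the variable $\epsilon'=\widetilde Y-A\check t$ has density $f(u+a\Delta)$. Define $D_z(u)=f(u+z)-\bar F_0(u+z)\hat h(u)$. Then
$$\mathbb E\hat\psi=\int\hat k\big\{(1-\hat\pi)\kappa_1(u+\check t)D_\Delta-\hat\pi\kappa_0(u)D_0\big\}\,du.\tag{15}$$
Here $D_0=f(1-\hat h/h)$ and $\partial_zD_z|_{z=0}=f(-k+\hat h-h)$. The first two $z$-derivatives of $D_z$ are bounded in absolute value by $2B^2f$. In particular,
$$\int|\hat k|(|D_0|+|D_\Delta|)\,du\le M(R_F+|\Delta|).\tag{16}$$
Both coefficients of $D$ inside the braces in (15) are within $R_\kappa$ of $\hat\omega$. Taylor's formula and $|\hat h-h|\le B|\hat h/h-1|$ give
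$$\mathbb E\hat\psi=-\Delta\int\hat kk\hat\omega f+O\{(|\Delta|+R_\kappa)(|\Delta|+R_F)\}.$$
By (B3)(iii), the last integral equals $\hat I+O(R_F)$. Thus $|b_i|\le M(|\Delta_i|+R_\kappa)(|\Delta_i|+R_F)$, and (14) gives $\bar b=O_p(\rho)$.

*Weights.* Clearly $I\le4\int B^2f\le M$. The map $(x,y)\mapsto xy/(x+y)$ is 1-Lipschitz in each nonnegative argument. Monotonicity gives
$$\int|\kappa_1(u+\check t)-\kappa_1(u+t^*)|\,du\le|\Delta|.$$
Also $\sup f\le\int|f'|\le M$. Hence $\int(\hat\omega-\omega)^2f\le M(R_\kappa^2+|\Delta|)$. Both $\hat I$ and $\int\hat k^2\hat\omega f$ therefore equal $I+O(R_F+R_\kappa+|\Delta|^{1/2})$.

*Moments.* The counting process $\delta1(E\le u)$ has intensity $1(E\ge u)h(u+A\Delta)$. Write $\hat\psi=\mathcal M+\mathcal R$, where $\mathcal M$ is the integral of $\hat k(A-\hat\pi)$ against its compensated martingale. Then
$$\mathbb E\mathcal M^2=\int\hat k^2\big\{(1-\hat\pi)^2\kappa_1(u+\check t)f(u+\Delta)+\hat\pi^2\kappa_0(u)f(u)\big\}\,du=\int\hat k^2\hat\omega f+O(R_\kappa+|\Delta|).$$
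By (16), $\mathbb E|\mathcal R|\le M(R_F+|\Delta|)$.

We use Hardy's inequality in the following form. If $Z$ has continuous cumulative hazard $\Lambda$, then $\|\int_{-\infty}^Zv\,d\Lambda\|_j\le j\|v(Z)\|_j$ for $v\ge0$ and $j\ge1$. Applied to $\epsilon'$, whose density is at most $Bf$, it gives $\mathbb E\mathcal M^4\le M\int B^5f$.

Next, $|\hat\psi|\le\Phi(\epsilon')$, where $\Phi(u)=B(u)+\int_{-\infty}^uB^2h$. Hardy's inequality under $f$ gives $\int\Phi^8f\le M\int B^{16}f$. Therefore $\mathbb E\hat\psi^4\le\int\Phi^4Bf\le M$, and so $\mathbb E\mathcal R^4\le M$. Finally,
$$\mathbb E\mathcal R^2\le(\mathbb E|\mathcal R|)^{2/3}(\mathbb E\mathcal R^4)^{1/3}.$$
By (14), this tends to zero in probability uniformly over the sample, which proves the variance assertion. ∎

### Proof of Theorem 3.1(ii)

We prove the result for any deterministic $\mathcal U\subset J$. Write $\lambda=\lambda_s$ and $\Gamma=n^{-1}\sum_i\hat I_iX_iX_i^\top$.

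For $j$-dimensional sub-Gaussian vectors, the sample second-moment matrix has operator-norm error at most $M\{\sqrt{(j+x)/n}+(j+x)/n\}$ with probability at least $1-2e^{-x}$ (Vershynin, 2012, Remark 5.40). Apply this to all index sets of size $\min(p,\lfloor n/L\rfloor)$. Splitting a vector into blocks of that size, in decreasing order of magnitude, gives w.h.p.
$$\Big\{n^{-1}\sum_i(v^\top X_i)^2\Big\}^{1/2}\le M\big(\|v\|_2+\sqrt{L/n}\,\|v\|_1\big)\qquad\text{for all }v.\tag{17}$$
The same concentration bound, Lemma A.2 and sub-Gaussian tails give $\|\Gamma_{JJ}-\Omega_{s,JJ}\|=o_p(1)$ and, w.h.p.,
$$\max_i\big(\|X_{iJ}\|_2^2+\|X_i\|_\infty^2\big)\le M(d+L).\tag{18}$$
Now use Lemma A.1 with $\zeta^\pm=I$, followed by Lemma A.2 and (17). There is a constant $c_0$ such that, for any $H=o(\sqrt{n/L})$, w.h.p.
$$v^\top\Gamma v\ge c_0\|v\|_2^2\qquad\text{whenever }\|v\|_1\le H\|v\|_2.\tag{19}$$

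Consider at most $2p$ $\mathcal F$-measurable vectors $u$, each of norm at most $M$ and supported on $J$ and one further index. We claim that w.h.p.
$$\max_u\Big|n^{-1}\sum_iu^\top X_i(\xi_i-b_i)\Big|\le\lambda/8.\tag{20}$$
In Case I this follows from (17) and the conditional Hoeffding inequality.

In Case II, (B3)(iv) lets us choose $z_n$ with $n^{1/4}=o(z_n)$ and $z_n^2(d+L)L=o(n)$. By the fourth-moment bound, w.h.p. no $|\xi_i-b_i|$ exceeds $z_n$. Truncating at $z_n$ changes each mean by $O(z_n^{-3})=o(n^{-1/2})$. Bernstein's inequality, with (17) and (18), bounds the remaining maximum by
$$M\big\{\sqrt{L/n}+z_n\sqrt{d+L}\,L/n\big\}\le\lambda/8.$$

Let $v=\vartheta^{(l+1)}-\vartheta^*$ and $v^-=\vartheta^{(l)}-\vartheta^*$. The penalty weights in (7) are at most $\lambda$ on $J$ and at least $\lambda-|v_j^-|/\gamma$ off $J$. Compare the objective with its value at $\vartheta^*$. Bound the noise by (20) for the coordinate vectors, and the bias by (17). This gives
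$$\tfrac12v^\top\Gamma v+\tfrac12\lambda\|v\|_1\le\big(\eta+\|v^-_{J^c}\|_2/\gamma\big)\|v\|_2,\qquad \eta=2\lambda\sqrt d+M\bar b.$$

Since $\eta=o_p(1)$, we can choose $H$ in (19) with $\eta/\lambda=o_p(H)$. Take $\gamma\ge\max(1,4/c_0)$. If $\|v^-_{J^c}\|_2\le\gamma\eta$, then $\|v\|_1\le(4\eta/\lambda)\|v\|_2$, and (19) gives
$$\|v\|_2\le4\eta/c_0\le\gamma\eta.\tag{21}$$
The same argument bounds the entire sublevel set, so a minimizer exists. Initially $v^-_{J^c}=0$, and induction proves (21) for every iterate $\vartheta^{(l)}$ with $l\ge1$. ∎

### Proof of Theorem 3.2

Consider one source, with $\mathcal U\subset J$ and $|\vartheta_j^*|\ge(\gamma+2)\lambda$ on $J\setminus\mathcal U$. Let $\vartheta^\circ$ minimize $\ell_s$ among vectors supported on $J$. Then
$$\vartheta_J^\circ-\vartheta_J^*=\Gamma_{JJ}^{-1}\,n^{-1}\sum_iX_{iJ}\xi_i,\qquad n^{-1}\partial_j\ell_s(\vartheta^\circ)=-n^{-1}\sum_i(X_{ij}-\Gamma_{jJ}\Gamma_{JJ}^{-1}X_{iJ})\xi_i.$$
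Each coordinate has the form $n^{-1}\sum_iu^\top X_i\xi_i$, where $\|u\|_2\le M$ by (17) and (19). Its bias is $O(\bar b)=o_p(\lambda)$ by (B4). Hence (20) gives, w.h.p.,
$$\|\vartheta^\circ-\vartheta^*\|_\infty\le\lambda/4,\qquad \|\nabla\ell_s(\vartheta^\circ)\|_\infty/n\le\lambda/4.\tag{22}$$

Now put $v=\vartheta^{(l+1)}-\vartheta^\circ$ and $v^-=\vartheta^{(l)}-\vartheta^\circ$. The penalty weights are at most $(|v_j^-|-\lambda)_+/\gamma$ on $J$ and at least $\lambda-|v_j^-|/\gamma$ off $J$. The gradient in (22) vanishes on $J$. Comparing objectives gives
$$\tfrac12v^\top\Gamma v+\tfrac34\lambda\|v_{J^c}\|_1\le\|v^-\|_2\|v\|_2/\gamma.$$

By (21) and (22), the first iterate is within $M\lambda\sqrt d$ of $\vartheta^\circ$. Whenever $\|v^-\|_2\le M\lambda\sqrt d$, the last display implies $\|v\|_1=O(\sqrt d)\|v\|_2$. Then (19) gives $\|v\|_2\le\|v^-\|_2/2$.

After $\frac12\log_2d+O(1)$ steps, the distance is at most $\lambda/2$. The weights are then zero on $J$ and at least $\lambda/2$ elsewhere. The next step satisfies $\frac12v^\top\Gamma v+\frac14\lambda\|v_{J^c}\|_1\le0$, so $v=0$. Thus (7) returns $\vartheta^\circ$ w.h.p.

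For the trial this gives $\hat{\mathcal D}_1=\mathcal D_1$. On that event the RWD algorithm uses $\mathcal U=\mathcal D_1$. Since $\vartheta^*_{0j}=\beta_j^*$ on $J_0\setminus\mathcal D_1$, the argument applies again. By (22),
$$\|\hat\vartheta_0-\hat\alpha^{rct}-\beta^*\|_\infty\le(\lambda_0+\lambda_1)/4.$$
With (B4), this implies $\hat{\mathcal D}_2=\mathcal D_2$. ∎

### Proof of Theorem 3.3

For $v=(v_\alpha,v_\beta)$ supported on $\mathcal D$, put $v_1=v_\alpha$ and $v_0=v_\alpha+v_\beta$. In source $s$, we have $v^\top U=v_s^\top X$, and $v_s$ is supported on $J_s$. The convergence of $\Gamma_{JJ}$ in each source gives, uniformly in $v$,
$$v^\top\hat{\mathcal I}v=\{1+o_p(1)\}v^\top\mathcal Iv,\qquad v^\top\mathcal Iv\asymp\sum_sn_s\|v_s\|_2^2.$$
This proves consistency of the variance estimate, whatever the ratio $n_1/n_0$.

Take $v=\hat{\mathcal I}^{-1}q$ and $\hat\sigma^2=v^\top\hat{\mathcal I}v$, both of which are $\mathcal F$-measurable. By Theorem 3.2, w.h.p.
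$$q^\top(\hat\theta_{\mathcal D}-\theta_{\mathcal D}^*)=\sum_iv^\top U_i(\xi_i-b_i)+\sum_iv^\top U_ib_i.$$
By (17), $\sum_i(v^\top U_i)^2\le M\hat\sigma^2$. The second sum is therefore at most $M\hat\sigma(\sum_ib_i^2)^{1/2}=o_p(\hat\sigma)$ in absolute value.

By Lemma A.2, the first sum has conditional variance $\{1+o_p(1)\}\hat\sigma^2$. Its fourth-moment Lyapunov ratio is at most $M\max_i(v^\top U_i)^2/\hat\sigma^2$. By (18), this is at most a constant times the larger of the two values of $(d+L)/n$, which tends to zero. The conditional central limit theorem proves the first assertion.

The RCT-only estimate equals $\vartheta^\circ$ w.h.p., so the same argument applies to the trial alone. ∎

### Proof of Theorem 3.4

Fix $v$ supported on $\mathcal D$, and put $z=v^\top U$. We construct paths along which $\theta=\theta^*+\varepsilon v$, keeping the laws of $(X,A)$ and of censoring fixed. Censoring preserves differentiability in quadratic mean, and the observed score is the conditional expectation of the full-data score (van der Vaart, 1998, Section 25.5).

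In Case I, let $\Upsilon_a=\int dP(u)/\kappa_a(u)$ in arm $a$, with $P$ as in Lemma A.2. This is a bounded function of $(\widetilde Y,X)$ with conditional mean zero. The martingale isometry gives
$$\sum_a\mathbb E(\Upsilon_a\widetilde Y\mid A=a,X)=I^{-1}.$$
For small $\varepsilon$, set
$$dF_{a,\varepsilon}=\{1+\varepsilon(2a-1)zI\Upsilon_a\}\,dF_a.$$
The mean contrast is exactly $t^*+\varepsilon z$. By optional stopping at $\log C$, the observed score is $zI(\varphi-t^*)$. Its variance is $\mathbb E(z^2I)$.

In Case II, use the shift $t^*+\varepsilon z$ and the baseline hazard $h(u)\exp\{\varepsilon\upsilon(u,X)\}$. Here $\upsilon$ is bounded, smooth and compactly supported in $u$, with bounded derivative. Let $\mathbb M$ be the counting-process martingale on the true residual scale. The score is $\int(Azk+\upsilon)\,d\mathbb M$. Such functions $\upsilon$ approximate $-zk\pi$ in $L^2(f\,du\,dP_X)$. The score variance can therefore be made arbitrarily close to
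$$\mathbb E\Big[z^2\int k^2\{(1-\pi)^2\kappa_1(u+t^*)+\pi^2\kappa_0(u)\}f\,du\Big]=\mathbb E(z^2I).$$

Combining the sources gives submodels with information arbitrarily close to $v^\top\mathcal Iv$, after normalization by $n_0+n_1$. The convolution theorem (van der Vaart, 1998, Theorem 8.8) gives the lower bound $(q^\top v)^2/(v^\top\mathcal Iv)$. If $\mathcal I$ is nonsingular, choose $v$ proportional to $\mathcal I^{-1}q$.

If $\mathcal I$ is singular, choose $q=v\ne0$ in its kernel. The limit law of a regular estimator would then have Gaussian convolution factors of arbitrarily large variance, which is impossible. ∎

### Proof of Theorem 3.5

Block inversion gives the formula for $V^{-1}$. Moreover,
$$x^\top\Xi x=\min_y\mathbb E\{I(x^\top X_{\mathcal D_1}-y^\top X_{\mathcal D_2})^2\mid S=0\}.$$
Since the eigenvalues of $\Omega_0$ lie in $[c,M]$,
$$c\|x_{\mathcal D_1\setminus\mathcal D_2}\|_2^2\le x^\top\Xi x\le M\|x_{\mathcal D_1\setminus\mathcal D_2}\|_2^2.\tag{23}$$
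Thus $V\preceq V_r$, and $V_r-V=n_0V_r\Xi V$ has the stated rank.

Next,
$$q^\top Vq=\max_x\{2q^\top x-x^\top V_r^{-1}x-n_0x^\top\Xi x\}.$$
Without the last term, the unique maximizer is $V_rq$. Equality of the variances is therefore equivalent to $\Xi V_rq=0$, which by (23) is the stated condition.

If $q$ is supported on $\mathcal D_1\setminus\mathcal D_2$, the same maximum is at most $\|q\|_2^2/\{c(n_0+n_1)\}$. Since $q^\top V_rq\ge\|q\|_2^2/(Mn_1)$, the ratio bound follows. ∎

### Proof of Proposition 3.1

When $\mathcal D_1\subset\mathcal D_2$, use the parameters $\alpha_{\mathcal D_1}$ and $(\alpha+\beta)_{\mathcal D_2}$. The Hessian of the R-learner is then block diagonal, and its full-data influence function for $q^\top\alpha_{\mathcal D_1}$ is $\phi$.

Put $Z(u)=1(\log C>u)/K(u)$. The influence function of Stute (1996), which defines the variances in Ye et al. (2025), can be written as
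$$\phi+\int1(\widetilde Y>u)\{\phi-\mathbb E(\phi\mid\widetilde Y>u)\}\,dZ(u).$$
Given $(\widetilde T,X,A,S)$, the process $Z$ is a martingale with second moment $1/K$. Consequently,
$$v_{int}=\mathbb E\phi^2+\int\left[\mathbb E\{\phi^21(\widetilde Y>u)\}-\frac{[\mathbb E\{\phi1(\widetilde Y>u)\}]^2}{\Pr(\widetilde Y>u)}\right]d\frac1{K(u)}.$$

For $v_{rct}$, apply this formula conditionally on $S=1$ to $\Pr(S=1)\phi$, and divide by $\Pr(S=1)$. Since $\phi$ vanishes when $S=0$, the only change is that the denominator becomes $\Pr(\widetilde Y>u,S=1)$. Subtraction gives (10). ∎
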